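# Supervised Clustering against an Adversary Who Sees the Sample: Exact Minimax Risk and the Limits of Robust Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minsker, Ndaoud and Shen showed that, in a two-component Gaussian mixture, the minimum norm interpolating classifier withstands low rank training noise of any magnitude, as long as this noise is not aligned with the signal. In their proof the noisy directions are fixed in advance. We ask what happens when they are chosen after looking at the sample. We find the minimax risk, with the exact constant in the exponent, under arbitrary additive corruptions whose correlations with the labels and with the signal are bounded. The two bounds define two angles $a$ and $b$. The clean exponent is multiplied by $\cos^2(a+b)$, and the ridge classifier with penalty $(p/n)\sin 2b/\sin 2a$ is optimal. For anisotropic noise we obtain a sharp threshold, proportional to $\mathrm{Tr}(\Sigma)/n$, below which one noisy direction defeats every classifier. Interpolation ceases to be robust: it can be reduced to random guessing in regimes where ridge has exponentially small risk.

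## 1. Introduction

Estimators that fit their training data exactly can predict well in high dimensions [1]. Minsker, Ndaoud and Shen [10] found a stronger property: interpolation can remove a corruption of the training sample that ruins the usual classifiers. In this work we study how much of this robustness survives when the corruption depends on the data, and which classifier is optimal in that case.

### 1.1. Statement of the problem

Let $Y\in\mathbb R^{p\times n}$ have columns
$$Y_i=\theta\eta_i+W_i,\qquad i=1,\dots,n,$$
where $\theta\neq0$, $\eta\in\{-1,1\}^n$, and the $W_i$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma$ invertible. The statistician receives $\eta$ and a corrupted matrix $\tilde Y=Y+\Gamma$. The task is to classify an independent clean observation $Y_{n+1}$ whose label is uniform on $\{-1,1\}$. We write $\mathcal R(\hat\eta)$ for the error probability of a classifier $\hat\eta$ given the training data. The ridge classifiers are
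$$\hat\eta_\lambda(y)=\operatorname{sign}\langle\hat\theta_\lambda,y\rangle,\qquad \hat\theta_\lambda=\tilde Y(n\lambda I_n+\tilde Y^\top\tilde Y)^{-1}\eta .$$
Interpolation corresponds to $\lambda=0$ and averaging to $\lambda\to\infty$.

For $\Sigma=I_p$ and $\Gamma=0$, the optimal error over $\|\theta\|\ge\Delta$ has exponent $S/2$, where $S=\Delta^4/(\Delta^2+p/n)$ [11]. In [10], the columns of $\Gamma$ are i.i.d. $\mathcal N(0,O)$. The matrix $O$ is diagonal of rank at most $n/4$, and its range carries at most one fifth of $\|\theta\|^2$. Theorem 5.1 there gives $\mathbf E\mathcal R(\hat\eta_0)\le Ce^{-cS}+e^{-cn}$ when $\Delta^2\ge p/n$.

The adversary of [10] is described as acting on the observed sample, but the proof treats $O$ as fixed. *What can be achieved if she uses the sample to choose her directions?*

Let $\pi_A$ be the orthogonal projector onto the column span of $A$. We consider two classes of adversaries. Both see $(\theta,Y,\eta)$, may randomize, and may use corruptions of any magnitude.

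- An **adaptive** adversary, in the class $\mathcal G(\alpha,r)$, chooses $O\succeq0$ of rank at most $r$ with $\|\pi_O\theta\|^2\le\alpha\|\theta\|^2$. The columns of $\Gamma$ are then drawn independently from $\mathcal N(0,O)$.
- An **omniscient** adversary, in the class $\mathcal A(\alpha,\rho)$, chooses any matrix $\Gamma$ such that
$$\|\pi_\Gamma\theta\|^2\le\alpha\|\theta\|^2,\qquad \|\pi_{\Gamma^\top}\eta\|^2\le\rho\|\eta\|^2. \tag{1}$$

We call such choices *admissible*. The second condition in (1) holds whenever at most $\rho n$ observations are modified. It also holds with high probability, with $\rho\approx r/n$, for Gaussian corruption of rank $r$.

### 1.2. Notation and definitions

We write $\|A\|_\infty$ for the spectral norm, $r(\Sigma)=\mathrm{Tr}(\Sigma)/\|\Sigma\|_\infty$ for the effective rank, and $\|x\|_\Sigma^2=x^\top\Sigma^{-1}x$. The standard normal tail is $\Phi^c$, and $\cos_+=\max(\cos,0)$.

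The letter $d$ denotes an upper bound on $\mathrm{Tr}(\Sigma)$, with $d=p$ when $\Sigma=I_p$. We set
$$D^2=\Delta^2+\frac dn,\qquad S=\frac{\Delta^4}{D^2},\qquad \varepsilon=\frac1\Delta+\sqrt{\frac2n},\qquad \sigma^2=\frac dn+3\varepsilon D^2 .$$
The angles $a,b\in[0,\pi/2]$ are defined by
$$\tan^2a=\frac{\rho}{1-\rho}\cdot\frac{d}{nD^2},\qquad \sin b=\min\Big(1,\frac{\sqrt\alpha\,D}{\Delta}\Big).$$
In asymptotic statements $n\to\infty$, and every parameter not declared fixed may depend on $n$.

### 1.3. Related work

Interpolation and ridge classification with uncorrupted features are analyzed in [4, 12, 13], and early stopping under label noise in [2]. We use the ridge version of the description in [12, Section 2] of the interpolating direction as a weighted average of the signed observations. Robustness to corrupted covariance is due to [10], which is the closest work.

Canonne et al. [3] separated oblivious from adaptive contamination in Gaussian mean testing. Their adaptive adversary gains by correlating her outliers with the clean sample mean, and our lower bounds exploit the same possibility. Their model replaces a fraction of the observations, whereas ours may modify all of them.

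Rank one attacks on least squares under a norm budget are studied in [9], and heavy tails of the risk of ridgeless regression in [14]. It is classical that protection against norm-bounded perturbations of the design leads to ridge regularization [7]. No norm bound is available here. Describing a nuisance by two squared correlations, as in (1), resembles the sensitivity analysis of [5].

The table summarizes the case $\Sigma=I_p$.

| Corruption | Signal condition | Error exponent |
|---|---|---|
| None [11] | $S\to\infty$ | $S/2$ |
| Fixed $O$ [10] | $\Delta^2\ge p/n$ (assumed) | at least $c\min(S,n)$ |
| Adaptive (Section 3) | $\Delta^2>\frac{\alpha}{1-\alpha}\frac pn$ (sharp) | $(S-\alpha\Delta^2)/2$ if $r,S=o(n)$ |
| Omniscient (Section 2) | $\Delta^2>\frac{\alpha}{1-\alpha}\frac p{(1-\rho)n}$ (sharp) | $\frac S2\cos^2(a+b)$ |

### 1.4. Contribution

- We determine the minimax risk against the omniscient adversary in every dimension $p\ge2$, and give an explicit optimal ridge penalty.
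- We determine the minimax risk against the adaptive adversary when $r,S=o(n)$. For general $\Sigma$, we find her sharp threshold for all ranks up to any fixed fraction of $n$.
- We show that one adaptively chosen direction destroys the robustness of interpolation, even if it is exactly orthogonal to the signal.

## 2. Minimax clustering: the omniscient adversary

We begin with the lower bound. Its proof uses only corruptions of rank at most one.

**Theorem 2.1.** *Fix $\rho_0<1$. Let $\Sigma=I_p$, $p\ge2$, $0<\rho\le\rho_0$, $0\le\alpha\le1$ and $\Delta\to\infty$. Then*
$$\inf_{\hat\eta}\ \sup_{\|\theta\|=\Delta}\ \sup_{\mathcal A(\alpha,\rho)}\mathbf E\mathcal R(\hat\eta)\ \ge\ (1-o(1))\,\Phi^c\Big(\sqrt S\,\big[\cos_+(a+b)+o(1)\big]\Big),$$
*where the infimum is over all measurable classifiers.*

The matching upper bound is non-asymptotic and allows anisotropic noise.

**Theorem 2.2.** *Fix $\rho_0<1$ and $A,B>0$ with $A+B<\pi/2$. There is a constant $C=C(A,B,\rho_0)$ such that the following holds. Assume that $\|\Sigma\|_\infty\le1$, $\mathrm{Tr}(\Sigma)\le d$ and $\|\theta\|\ge\Delta$. Assume also that $\rho\le\rho_0$, $a\le A$, $b\le B$ and $\varepsilon\le1/C$. Let*
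$$\lambda=\sigma^2\,\frac{\sin 2B}{\sin 2A}.$$
*Then with probability at least $1-2e^{-\Delta^2}$, simultaneously for all $\Gamma$ satisfying (1),*
$$\mathcal R(\hat\eta_\lambda)\le\Phi^c\Big((1-C\varepsilon)\sqrt S\cos(A+B)\Big).$$

**Corollary 2.1.** *Under the assumptions of Theorem 2.1,*
$$\inf_{\hat\eta}\ \sup_{\|\theta\|\ge\Delta}\ \sup_{\mathcal A(\alpha,\rho)}\mathbf E\mathcal R(\hat\eta)=(1+o(1))\,\Phi^c\Big(\sqrt S\,\big[\cos_+(a+b)+o(1)\big]\Big).$$
*If $a$ and $b$ have positive limits whose sum is less than $\pi/2$, this is attained by $\hat\eta_\lambda$ for a sequence*
$$\lambda=(1+o(1))\,\frac pn\,\frac{\sin2b}{\sin2a}.$$

Each angle has a simple meaning. The quantity $S\cos^2a$ is the value of $S$ for $(1-\rho)n$ clean observations, while $S\cos^2b=(S-\alpha\Delta^2)_+$. The two losses combine by addition of the angles, which is worse than multiplying the two factors.

The condition $a+b<\pi/2$ is equivalent to
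$$\Delta^2>\frac{\alpha}{1-\alpha}\cdot\frac{d}{(1-\rho)n}.$$
Suppose it holds with a factor $1+\delta$ to spare, for fixed $\alpha,\rho\in(0,1)$. Theorem 2.2 then gives $\mathbf E\mathcal R(\hat\eta_\lambda)\le Ce^{-c\Delta^2}$ for large $n$ and $\Delta$. This threshold is sharp for every covariance of large effective rank, even when $\Sigma$ is known and $\theta$ is known up to its sign.

**Proposition 2.1.** *Fix $\alpha,\rho,\delta\in(0,1)$. Assume that $r(\Sigma)\to\infty$ and*
$$\|\theta\|^2\le(1-\delta)\frac{\alpha}{1-\alpha}\cdot\frac{\mathrm{Tr}(\Sigma)}{(1-\rho)n}.$$
*Then some adversary in $\mathcal A(\alpha,\rho)$ forces every classifier to have $\mathbf E\mathcal R\ge1/2-o(1)$ at $\theta$ or at $-\theta$.*

## 3. Gaussian corruption in directions chosen from the sample

The adaptive adversary does not control the noise that she adds. Her choice of directions nevertheless achieves the full loss associated with the angle $b$.

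**Theorem 3.1.** *Let $\Sigma=I_p$, $p\ge2$, $0\le\alpha\le1$, $1\le r=o(n)$, $\Delta\to\infty$ and $S=o(n)$. Then*
$$\inf_{\hat\eta}\ \sup_{\|\theta\|\ge\Delta}\ \sup_{\mathcal G(\alpha,r)}\mathbf E\mathcal R(\hat\eta)=(1+o(1))\,\Phi^c\Big(\sqrt{(S-\alpha\Delta^2)_+}+o(\sqrt S)\Big).$$
*A ridge classifier attains this value whenever $\limsup b<\pi/2$.*

The threshold stays in the same place when the rank grows from one to any fixed fraction of $n$.

**Theorem 3.2.** *Fix $\alpha,\rho_0,\delta\in(0,1)$.*

*(i) Assume that $r(\Sigma)\to\infty$ and $\|\theta\|^2\le(1-\delta)\frac{\alpha}{1-\alpha}\frac{\mathrm{Tr}(\Sigma)}n$. Then some adversary in $\mathcal G(\alpha,1)$ forces every classifier to have $\mathbf E\mathcal R\ge1/2-o(1)$ at $\theta$ or at $-\theta$.*

*(ii) Assume that $\|\Sigma\|_\infty\le1$, $\mathrm{Tr}(\Sigma)\le d$, $r\le\rho_0n$ and $\|\theta\|^2\ge\Delta^2\ge(1+\delta)\frac{\alpha}{1-\alpha}\frac dn$. Then, for $\lambda=2\sigma^2$,*
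$$\sup_{\mathcal G(\alpha,r)}\mathbf E\mathcal R(\hat\eta_\lambda)\le C\big(e^{-c\Delta^2}+e^{-cn}\big),$$
*where $c,C>0$ depend only on $\alpha,\rho_0,\delta$.*

For clean data, the minimax rate depends on $\Sigma$ through $\|\Sigma\|_\infty$ and $r(\Sigma^2)$ [10]. Here the relevant effective rank is $r(\Sigma)$, which can be arbitrarily larger.

For the parameters of [10], namely $\Sigma=I_p$, $\alpha=1/5$ and $r/n=\rho=1/4$, the adaptive threshold is $p/(4n)$ and the omniscient one is $p/(3n)$. The assumption $\Delta^2\ge p/n$ made there is thus necessary, up to a constant, against both of our adversaries. The next proposition confirms that access to the sample is the cause.

**Proposition 3.1.** *Fix $\alpha,\rho_0<1$. Let $\Sigma=I_p$ and $\|\theta\|=\Delta$. Let $O$ be deterministic and admissible, of rank at most $\rho_0n$. If $S\to\infty$ and $p/n^2=o(\Delta^2)$, then $\mathbf E\mathcal R(\hat\eta_{2\sigma^2})\to0$.*

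Whenever $p/n\to\infty$, these conditions allow $\Delta^2=o(p/n)$.

## 4. Interpolation vs regularization

All the upper bounds above use a positive penalty. The penalty cannot be set to zero.

**Theorem 4.1.** *Let $p\ge n\ge2$.*

*(i) Uniformly over $p$, $\theta$ and $\Sigma$,*
$$\sup_{\mathcal G(0,1)}\mathbf E\mathcal R(\hat\eta_0)\ge\frac{1-o(1)}\pi\arctan\frac{\sqrt{\theta^\top\Sigma\theta}}{\|\theta\|^2}.$$

*(ii) Fix $\alpha\in(0,1)$. If $\Sigma=I_p$, $p\ge2n$ and $\|\theta\|^2+p/n=o(n)$, then*
$$\sup_{\mathcal G(\alpha,1)}\mathbf E\mathcal R(\hat\eta_0)\ge1/2-o(1).$$

*(iii) For all $\theta$ and $\Sigma$, we have $\sup_{\mathcal A(0,0)}\mathbf E\mathcal R(\hat\eta_0)\ge1/2$.*

The mechanism is that strong Gaussian noise along a direction in the span of the data acts on the interpolator as Cauchy noise on the labels.

In (i) the corruption is orthogonal to $\theta$, so by Theorem 3.1 it leaves the optimal exponent unchanged. Yet for $\Sigma=I_p$ the risk of interpolation is at least of order $1/\|\theta\|$.

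To illustrate (ii), take $p=n^{3/2}$, $\Delta^2=n^{3/4}$, $\alpha=1/5$ and $r=1$. For a fixed direction, [10] bounds the risk of interpolation by $Ce^{-cn^{3/4}}$. For an adaptive direction its risk is at least $1/2-o(1)$, while a suitably tuned ridge classifier guarantees $\exp(-(2/5-o(1))n^{3/4})$.

Two cases are not settled here. For the adaptive adversary with $r$ proportional to $n$, we obtain the threshold but not the exact constant in the exponent. Our attacks also use general directions, so they do not cover an adversary confined to the coordinate axes.

## Appendix A. Proofs of minimax clustering

Multiplying the $i$-th columns of $Y$ and $\Gamma$ by $\eta_i$ preserves the noise distribution, both classes of adversaries and $\hat\theta_\lambda$. We therefore take $\eta=\mathbf 1$ throughout the proofs. We write
$$\bar\theta=\theta/\|\theta\|,\qquad x=Y\mathbf 1/n,\qquad J=I_n-\mathbf 1\mathbf 1^\top/n.$$
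The auxiliary lemmas are in Appendices C and D.

### A.1. Proof of Theorem 2.1

Arguing along subsequences, we may assume that $a\to a_\infty<\pi/2$ and $b\to b_\infty$. Draw $\theta$ uniformly on the sphere of radius $\Delta$.

**The attack.** The adversary draws $h$ uniformly on the unit sphere of $\mathbf 1^\perp$. Put
$$\tau^2=\frac{\rho}{(1-\rho)n},\qquad \zeta=\tau Yh,\qquad Y_*=Y(J-hh^\top),$$
so that
$$Y=x\mathbf 1^\top+\zeta h^\top/\tau+Y_* . \tag{2}$$
Given $\theta$, the vectors $x\sim\mathcal N(\theta,\Sigma/n)$ and $\zeta\sim\mathcal N(0,\tau^2\Sigma)$ are independent. The pair $(h,Y_*)$ is independent of $(\theta,x,\zeta)$ and has the same law as $(-h,Y_*)$.

Let $(e,e')$ be the Gram–Schmidt orthonormalization of $(x,\zeta)$. For $\gamma\in[0,\pi/2]$ define
$$f_\gamma=e\cos\gamma+e'\sin\gamma,\qquad w_\gamma=\langle x+\zeta,f_\gamma\rangle f_\gamma,\qquad v_\gamma=w_\gamma-x,$$
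and $\Gamma_\gamma=v_\gamma(\mathbf 1-h/\tau)^\top$. We have
$$\frac{\langle\mathbf 1,\mathbf 1-h/\tau\rangle^2}{\|\mathbf 1-h/\tau\|^2}=\frac{n^2}{n+\tau^{-2}}=\rho n.$$
Hence $\Gamma_\gamma$ is admissible if and only if $|\langle\theta,v_\gamma\rangle|\le\sqrt\alpha\Delta\|v_\gamma\|$, which is a closed condition on $\gamma$.

Let $\mathcal E$ be the event that some $\gamma$ is admissible. On $\mathcal E$ the adversary uses the largest one, and we drop the index $\gamma$. Outside $\mathcal E$ she takes $\Gamma=0$. On $\mathcal E$,
$$\tilde Y=w\mathbf 1^\top+(x+\zeta-w)h^\top/\tau+Y_* . \tag{3}$$

**The coupling.** Let $Q=2ff^\top-I_p$ on $\mathcal E$, and $Q=I_p$ otherwise. By Lemma 4, $(Q\theta,Qx,Q\zeta,-h,Y_*)$ has the same law as $(\theta,x,\zeta,h,Y_*)$. Apply the same attack to this second copy.

The event $\mathcal E$ and the angle $\gamma$ depend only on the Gram matrix of $(\theta,x,\zeta)$, so they do not change. The vector $w$ becomes $Qw=w$. The vector $x+\zeta-w$ is orthogonal to $f$, so it changes sign, as does $h$. By (3), the two corrupted samples coincide on $\mathcal E$. Since $\theta+Q\theta=2\langle\theta,f\rangle f$, Lemma 3 bounds the minimax risk from below by
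$$\mathbf E\big[\mathbb 1_{\mathcal E}\,\Phi^c(|\langle\theta,f\rangle|)\big]. \tag{4}$$

**The admissible angles.** Since $n,\Delta\to\infty$, Chebyshev's inequality gives the following limits in probability:
$$\frac{\|x\|}D\to1,\qquad \frac{\langle\theta,e\rangle}{\sqrt S}\to1,\qquad \frac{\langle\zeta,e\rangle}D\to0,\qquad\frac{\langle\zeta,e'\rangle}D\to\tan a_\infty .$$
Given $(\theta,x)$, the vector $e'$ is uniform on the unit sphere of $e^\perp$. The component of $\theta$ in $e^\perp$ has norm at most $\min(\Delta,\|x-\theta\|)$. Therefore
$$\mathbf E\langle\theta,e'\rangle^2\le\frac{\min(\Delta^2,p/n)}{p-1}\le\frac{4S}{n\Delta^2}=o(S).$$
It follows that, uniformly in $\gamma$,
$$\langle\theta,f_\gamma\rangle=\sqrt S\,(\cos\gamma+o_P(1)). \tag{5}$$
The coordinates of $v_\gamma/D$ in the basis $(e,e')$ converge to
$$\frac{\sin\gamma}{\cos a_\infty}\big(-\sin(\gamma-a_\infty),\ \cos(\gamma-a_\infty)\big).$$
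Thus, for each fixed $\gamma>0$,
$$\frac{\langle\theta,v_\gamma\rangle}{\sqrt S\,\|v_\gamma\|}\to-\sin(\gamma-a_\infty)\quad\text{in probability}.$$

Recall that $\sqrt\alpha\Delta\ge\sqrt S\sin b$, and let $\gamma_\infty=\min(a_\infty+b_\infty,\pi/2)$.

- If $b_\infty>0$, each fixed $\gamma\in(a_\infty,\gamma_\infty)$ is admissible with probability tending to one.
- If $b_\infty=0<a_\infty$, then for each small $\delta>0$ the continuous function $\gamma\mapsto\langle\theta,v_\gamma\rangle$ changes sign on $[a_\infty-\delta,a_\infty+\delta]$ with probability tending to one. Its zeros are admissible.

In both cases $\mathbb P(\mathcal E)\to1$ and the chosen angle is at least $\gamma_\infty-o_P(1)$. The result follows from (4) and (5).

If $a_\infty=b_\infty=0$, take $\Gamma=0$ and $Q=2ee^\top-I_p$. Then $Qx=x$, and $YJ$ is independent of $(\theta,x)$. By Lemma 4, $(Q\theta,Y)$ has the law of $(\theta,Y)$. Lemma 3 and (5) with $\gamma=0$ complete the proof. ∎

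### A.2. Proof of Theorem 2.2

Let $g=W^\top\bar\theta$ and $\chi=\Delta/D$. By (F1) in Appendix D, with probability at least $1-2e^{-\Delta^2}$,
$$\|g\|\le\sqrt n\,\varepsilon\Delta,\qquad\|W\|_\infty\le\sqrt d+\sqrt n\,\varepsilon\Delta. \tag{6}$$
The rest of the argument is deterministic.

**Control of the clean sample.** For every $\omega\in\mathbb R^n$,
$$\begin{aligned}\|Y\omega\|^2&=\|\theta\|^2\langle\mathbf 1,\omega\rangle^2+2\|\theta\|\langle\mathbf 1,\omega\rangle\langle g,\omega\rangle+\|W\omega\|^2\\&\le(1+\varepsilon)\|\theta\|^2\langle\mathbf 1,\omega\rangle^2+n\Big[\varepsilon\Delta^2+\big(\sqrt{d/n}+\varepsilon\Delta\big)^2\Big]\|\omega\|^2 .\end{aligned}$$
For $\varepsilon\le1$ the bracket is at most $\sigma^2$. The hypothesis of Lemma 1 therefore holds with
$$m^2=(1+\varepsilon)\|\theta\|^2+\sigma^2\le(1+4\varepsilon)\|\theta\|^2/\chi^2. \tag{7}$$

**Control of the signal.** Take $\omega,w,v,\ell$ from Lemma 1, with $\mu=\lambda/\sigma^2$. Then
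$$\langle\bar\theta,w\rangle=\|\theta\|+\langle g,\omega\rangle+\langle\bar\theta,v\rangle.$$
By (6), $|\langle g,\omega\rangle|\le\varepsilon\Delta(1+\ell/\sigma)$, and by definition $\sigma\ge\sqrt\varepsilon D$. Since $v$ lies in the range of $\Gamma$, we have $|\langle\bar\theta,v\rangle|\le\sqrt\alpha\|v\|$. Consequently
$$\langle\bar\theta,w\rangle\ge(1-\varepsilon)\|\theta\|-\sqrt\alpha\,\|v\|-\sqrt\varepsilon\,\chi\ell . \tag{8}$$
Write $\langle\bar\theta,w\rangle=\chi s\|w\|$, with $s=0$ if $w=0$. As $\sqrt\alpha\le\chi\sin B$, inequality (8) gives
$$(1-\varepsilon)\|\theta\|/\chi\le s_+\|w\|+\|v\|\sin B+\sqrt\varepsilon\,\ell . \tag{9}$$

**Conclusion.** Let $\kappa$ and $K$ be as in Lemma 2. The quantity $t^2$ of Lemma 1 is at most $D^2(\tan^2A+C\varepsilon)$, and $D\le\|\theta\|/\chi$. Lemma 1 and (7) yield
$$\kappa\|w\|^2+\mu\|v\|^2+\kappa\mu\ell^2\le(1+C\varepsilon)K\|\theta\|^2/\chi^2 .$$
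Applying the Cauchy–Schwarz inequality to (9), we obtain
$$(1-\varepsilon)^2\le(1+C\varepsilon)K\Big(\frac{s_+^2}\kappa+\frac{\sin^2B}\mu+\frac\varepsilon{\kappa\mu}\Big).$$
By Lemma 2, $s_+^2\ge\cos^2(A+B)-C\varepsilon$. For small $\varepsilon$ this gives $s\ge(1-C\varepsilon)\cos(A+B)>0$. Finally,
$$\mathcal R(\hat\eta_\lambda)=\Phi^c\Big(\frac{\langle\theta,w\rangle}{\sqrt{w^\top\Sigma w}}\Big)\le\Phi^c(\Delta\chi s)=\Phi^c(s\sqrt S).\qquad∎$$

### A.3. Proof of Corollary 2.1

The lower bound is Theorem 2.1. For the upper bound, pass to a subsequence on which $(a,b)\to(a_\infty,b_\infty)$. If $a_\infty+b_\infty\ge\pi/2$, a constant classifier suffices.

Otherwise apply Theorem 2.2 with $A=a_\infty+\delta$ and $B=b_\infty+\delta$, and let $\delta\to0$ sufficiently slowly. The exceptional probability $2e^{-\Delta^2}$ is $o(\Phi^c(\sqrt S))$ because $S\le\Delta^2$. If $a_\infty>0$, then $D^2=O(p/n)$, so $\sigma^2=(1+o(1))p/n$. This gives the stated form of $\lambda$. ∎

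### A.4. Proof of Proposition 2.1

The decomposition (2) is valid for any $\Sigma$. The adversary uses $\Gamma=(\zeta-x)(\mathbf 1-h/\tau)^\top$ when it is admissible, and $\Gamma=0$ otherwise. Since
$$x-\zeta\sim\mathcal N\Big(\theta,\frac{\Sigma}{(1-\rho)n}\Big),$$
Lemma 5 shows that this matrix is admissible with probability tending to one. In that case
$$\tilde Y=\zeta\mathbf 1^\top+xh^\top/\tau+Y_*.$$
The tuple $(-x,\zeta,-h,Y_*)$ has the law corresponding to the center $-\theta$. It produces the same $\tilde Y$ whenever both attacks are admissible. We conclude by Lemma 3 with $\theta'=-\theta$. ∎

## Appendix B. Proofs of adaptive corruption and interpolation

For an adaptive adversary we may write $\Gamma=LZ$. Here $LL^\top=O$, and $Z\in\mathbb R^{r\times n}$ is a standard Gaussian matrix independent of $(Y,L)$.

### B.1. Proof of Theorem 3.1

Note that $\sqrt{(S-\alpha\Delta^2)_+}=\sqrt S\cos b$. We may assume that $b\to b_\infty$.

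**Upper bound.** A constant classifier suffices if $b_\infty=\pi/2$. Otherwise fix a small $\delta>0$. The row span of $\Gamma$ lies in that of $Z$, and $\|\pi_{Z^\top}\mathbf 1\|^2/n$ has the law $\mathrm{Beta}(r/2,(n-r)/2)$. As $r=o(n)$, chi-squared tail bounds show that (1) holds with $\rho=\delta$ outside an event of probability at most $e^{-c_\delta n}$, for large $n$.

This probability is $o(\Phi^c(\sqrt S))$ because $S=o(n)$. Apply Theorem 2.2 with $A=\arcsin\sqrt\delta$ and $B=b_\infty+\delta$, and let $\delta\to0$ slowly.

**Lower bound.** If $b_\infty=0$, use the last paragraph of A.1. Otherwise fix $\gamma\in(0,b_\infty)$. Use the prior and the vectors $e,e',f=f_\gamma$ of A.1, with $\zeta$ now an independent standard Gaussian vector. Put $u=-e\sin\gamma+e'\cos\gamma$.

The estimates of A.1 give $\langle\theta,u\rangle/\sqrt S\to-\sin\gamma$. Thus $O=n^2\|x\|^2uu^\top$ is admissible with probability tending to one. The adversary uses it when it is admissible, and takes $O=0$ otherwise. In the first case
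$$\tilde Y=x\mathbf 1^\top+n\|x\|\,uz^\top+YJ,\qquad z\sim\mathcal N(0,I_n).$$

Form a second copy by applying $Q=2ff^\top-I_p$ to $(\theta,x,\zeta)$, keeping $YJ$, and using a noise vector $z'$. It has the same law by Lemma 4. We have $Qu=-u$ and $Qx=x+2\|x\|(\sin\gamma)u$. The two corrupted samples therefore agree when
$$z'=-z+(2\sin\gamma/n)\mathbf 1.$$
By (F3), the standard Gaussian vectors $z,z'$ can be coupled, independently of everything else, so that this holds with probability at least $1-n^{-1/2}$. Lemma 3 and (5) give the lower bound
$$(1-o(1))\,\Phi^c\big(\sqrt S(\cos\gamma+o(1))\big).$$
It remains to let $\gamma\uparrow b_\infty$. ∎

### B.2. Proof of Theorem 3.2

**(i)** The adversary uses $O=n^2xx^\top$ when it is admissible, and $O=0$ otherwise. By Lemma 5 the first case has probability tending to one, and then
$$\tilde Y=x(\mathbf 1+nz)^\top+YJ.$$
For the center $-\theta$, use the mean $-x$, the same $YJ$, and a noise vector $z'$. The samples agree when $z'=-z-2\cdot\mathbf 1/n$. We conclude by (F3) and Lemma 3.

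**(ii)** We may assume that $\varepsilon$ is smaller than a constant, since otherwise the bound is trivial for large $C$. Put
$$\bar z=Z\mathbf 1/n,\qquad M=\big(I_p+\tilde YJ\tilde Y^\top/(n\lambda)\big)^{-1}.$$
Minimizing over $J\omega$ in Lemma 1 gives
$$w=Mx+ML\bar z .$$

*The first term.* The vector $Mx$ is the vector $w$ of Lemma 1 for the corruption $LZJ$, which satisfies (1) with $\rho=0$. On the event (6), that lemma with $\mu=2$ and $\kappa=1$ gives
$$\|Mx\|^2+2\|v\|^2+2\ell^2\le2m^2.$$
The signal condition implies $\alpha/\chi^2\le(1+\alpha\delta)/(1+\delta)<1$. Hence (7) and (8) yield, for some $c_1>0$,
$$\langle\bar\theta,Mx\rangle\ge2c_1\|\theta\|,\qquad \|Mx\|+\sigma\le C\|\theta\|.$$

*The second term.* The singular value decomposition gives $\|M\tilde YJ\|_\infty\le\sqrt{n\lambda}/2$. On (6) we also have $\|YJ\|_\infty\le\sigma\sqrt n$. Thus $\|MLZJ\|_\infty\le2\sigma\sqrt n$. By (F2), the $r$-th singular value of $ZJ$ is at least $c\sqrt n$ with probability at least $1-e^{-cn}$. On these events
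$$\|ML\|_\infty\le C\sigma. \tag{10}$$

The vector $\bar z\sim\mathcal N(0,I_r/n)$ is independent of $(Y,L,ZJ)$, which determines $M$ and the events above. Outside a further event of probability at most $Ce^{-cn}$, we therefore have $|\langle\bar\theta,ML\bar z\rangle|\le c_1\|\theta\|$ and $\|\bar z\|\le2$. Then $\langle\theta,w\rangle/\|w\|\ge c\|\theta\|$, which proves the claim. ∎

### B.3. Proof of Proposition 3.1

Keep the notation of B.2. The bounds $\|YJ\|_\infty\le\sigma\sqrt n$ and (10) did not use the signal condition, and they hold with probability tending to one.

Let $\theta_\perp=\theta-\pi_O\theta$. Since $L^\top\theta_\perp=0$, we have $\theta_\perp^\top M^{-1}\theta_\perp\le\frac32\|\theta_\perp\|^2$. By the Cauchy–Schwarz inequality,
$$\theta^\top M\theta\ge\frac{\|\theta_\perp\|^4}{\theta_\perp^\top M^{-1}\theta_\perp}\ge\frac23(1-\alpha)\Delta^2 .$$
As $L$ is deterministic, $M$ is independent of $(x,\bar z)$. Since $\sigma=O(D)$ and $D/\sqrt n=o(\Delta)$,
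$$\langle\theta,w\rangle-\theta^\top M\theta=O_P\big(\Delta(1+\sigma)/\sqrt n\big)=o_P(\Delta^2),\qquad\|w\|=O_P(D).$$
Because $\Delta^2/D=\sqrt S\to\infty$, the ratio $\langle\theta,w\rangle/\|w\|$ tends to infinity in probability. ∎

### B.4. Proof of Theorem 4.1

Almost surely $Y$ has full column rank. Let $k\in\mathbb R^n$ be a unit vector with $\langle k,\mathbf 1\rangle\ne0$, and let $\Gamma=T(Yk)z^\top$. Then $\tilde Y=Y(I_n+Tkz^\top)$. Put
$$\xi=(Y^\top Y)^{-1}Y^\top(\eta_{n+1}Y_{n+1}).$$
Given $Y$, this is a nondegenerate Gaussian vector. The Sherman–Morrison formula gives
$$\eta_{n+1}\langle\hat\theta_0,Y_{n+1}\rangle=\langle\xi,(I_n+Tzk^\top)^{-1}\mathbf 1\rangle=\langle\xi,\mathbf 1\rangle-\frac{\langle k,\mathbf 1\rangle\langle\xi,z\rangle}{T^{-1}+\langle k,z\rangle}. \tag{11}$$

Let $z\sim\mathcal N(0,I_n)$ and $\xi_\perp=\xi-\langle\xi,k\rangle k$. As $T\to\infty$, the right side of (11) tends to
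$$\langle\xi_\perp,\mathbf 1\rangle-\langle k,\mathbf 1\rangle\frac{\langle\xi_\perp,z\rangle}{\langle k,z\rangle}.$$
Given $(\xi,k)$, this is a Cauchy variable. The conditional error probability therefore tends to
$$\frac12-\frac1\pi\arctan H,\qquad H=\frac{\langle\xi_\perp,\mathbf 1\rangle}{|\langle k,\mathbf 1\rangle|\,\|\xi_\perp\|}. \tag{12}$$

**(i)** Let $k$ be the normalized projection of $\mathbf 1$ onto $(Y^\top\theta)^\perp$, so that $Yk\perp\theta$. Let $\varphi$ be the acute angle between the lines spanned by $\mathbf 1$ and $Y^\top\theta$. Then
$$|\langle k,\mathbf 1\rangle|=\sqrt n\sin\varphi,\qquad |\langle\xi_\perp,\mathbf 1\rangle|\le\sqrt n\|\xi_\perp\|\cos\varphi.$$
By (12) and dominated convergence, the supremum of the risk is at least $\mathbf E\varphi/\pi$.

Put $q=\|\theta\|^2/\sqrt{\theta^\top\Sigma\theta}$. The vector $Y^\top\theta$ is proportional to $q\mathbf 1+g$ with $g\sim\mathcal N(0,I_n)$. Fix $\delta\in(0,1)$. With probability tending to one, $\|Jg\|\ge(1-\delta)\sqrt n$ and $|\langle g,\mathbf 1\rangle|\le\delta n$. On this event
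$$\varphi\ge\arctan\frac{1-\delta}{q+\delta}\ge(1-\delta)^2\arctan\frac1q .$$
The last step uses the concavity of $\arctan$ on $[0,\infty)$ and the bound $(1+q^2)^{-1}\le\arctan(1/q)$. Letting $\delta\to0$ proves (i).

**(ii)** Draw $h$ uniformly on the unit sphere of $\mathbf 1^\perp$, and take
$$k=\frac{\sin\psi}{\sqrt n}\mathbf 1+h\cos\psi,\qquad\sin^2\psi=\frac\alpha2\cdot\frac{p}{p+n\|\theta\|^2}.$$
Then $Yk\sim\mathcal N(\theta\sqrt n\sin\psi,I_p)$, and its mean has squared norm at most $\alpha p/2$. By Lemma 5 the attack is admissible with probability tending to one. Otherwise the adversary takes $O=0$. By (12), it suffices to show that $H\to0$ in probability.

Since $h$ is independent of $\xi$, we have $\langle\xi,h\rangle=O_P(\|J\xi\|/\sqrt n)$. Moreover,
$$\langle\xi_\perp,\mathbf 1\rangle=\langle\xi,\mathbf 1\rangle\cos^2\psi-\sqrt n\,\langle\xi,h\rangle\sin\psi\cos\psi,\qquad \|\xi_\perp\|^2\ge\|J\xi\|^2-\langle\xi,h\rangle^2 .$$
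Hence
$$|H|\le(1+o_P(1))\frac{|\langle\xi,\mathbf 1\rangle|}{\sqrt n\,\|J\xi\|\sin\psi}+o_P(1).$$

*Control of the numerator.* Let $\Pi=I_p-\pi_{YJ}$. This projector is independent of $x$ and has rank $p-n+1\ge n$. Therefore $\|\Pi x\|^2\ge(\|\Pi\theta\|^2+1)/2$ with probability tending to one. The number $\langle\xi,\mathbf 1\rangle$ is the coefficient of $x$ in the regression of $\eta_{n+1}Y_{n+1}$ on $x$ and the columns of $YJ$. Thus
$$\langle\xi,\mathbf 1\rangle=\frac{\langle\Pi x,\eta_{n+1}Y_{n+1}\rangle}{\|\Pi x\|^2}=O_P(1).$$

*Control of the denominator.* By (F1), $\|W\|_\infty\le2\sqrt p$ with probability tending to one. For every unit vector $\omega\perp\mathbf 1$ we then have
$$\omega^\top(Y^\top Y)^{-1}\omega\ge\|W\omega\|^{-2}\ge\frac1{4p}.$$
So the conditional covariance of $J\xi$ dominates $J/(4p)$. By (F4), $\|J\xi\|^2\ge n/(8p)$ with probability tending to one.

Combining these bounds gives $H=O_P\big(\sqrt{p+n\|\theta\|^2}/n\big)+o_P(1)=o_P(1)$.

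**(iii)** Take $k$ as in (i), so that $Jk\ne0$ almost surely. Let $T=1$ and $z=-sJk/\|Jk\|^2$ with $s\neq1$. Since $Yk\perp\theta$ and $z\perp\mathbf 1$, condition (1) holds with $\alpha=\rho=0$. The score (11) equals
$$\langle\xi,\mathbf 1\rangle+\frac s{1-s}\cdot\frac{\langle k,\mathbf 1\rangle\langle\xi,Jk\rangle}{\|Jk\|^2}.$$
Its limiting signs as $s\uparrow1$ and as $s\downarrow1$ are almost surely opposite. The two limiting risks sum to one, so one of them is at least $1/2$. ∎

## Appendix C. Auxiliary results (Algebra)

**Lemma 1.** *Let $m,\sigma,\mu>0$ and $0\le\rho<1$. Assume that $\|\pi_{\Gamma^\top}\mathbf 1\|^2\le\rho n$ and*
$$Y^\top Y\preceq m^2\mathbf 1\mathbf 1^\top+n\sigma^2J.$$
*Let $\omega$ minimize $\|\tilde Y\omega\|^2+\mu n\sigma^2\|\omega\|^2$ subject to $\langle\mathbf 1,\omega\rangle=1$. Set*
$$w=\tilde Y\omega,\qquad v=\Gamma\omega,\qquad\ell=\sigma\sqrt n\|J\omega\|,\qquad t^2=\frac{\sigma^2\rho}{1-\rho}.$$
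*Then $w$ is a positive multiple of $\hat\theta_{\mu\sigma^2}$, and for every $\kappa>0$,*
$$\kappa\|w\|^2+\mu\|v\|^2+\kappa\mu\ell^2\le\mu m^2+\tfrac14\big[(1+\kappa-\mu)^2m^2+(1+\kappa+\mu)^2t^2\big].$$

*Proof.* The minimizer is a positive multiple of $(\tilde Y^\top\tilde Y+\mu n\sigma^2I_n)^{-1}\mathbf 1$, which proves the first claim.

We compare $\omega$ with weights that cancel the corruption. Let $\mathbf 1_0=\mathbf 1-\pi_{\Gamma^\top}\mathbf 1$ and $\omega_0=\mathbf 1_0/\|\mathbf 1_0\|^2$. Then
$$\Gamma\omega_0=0,\qquad\langle\mathbf 1,\omega_0\rangle=1,\qquad n\sigma^2\|J\omega_0\|^2\le t^2.$$

Append to $Y$ the $n$ rows of $(m^2\mathbf 1\mathbf 1^\top+n\sigma^2J-Y^\top Y)^{1/2}$, and call the resulting matrix $Y'$. We view $\mathbb R^p$ as a subspace of $\mathbb R^{p+n}$. The vectors $x'=Y'\mathbf 1/n$, $y=Y'J\omega$ and $y_0=Y'J\omega_0$ satisfy
$$\|x'\|=m,\qquad\|y\|=\ell,\qquad\|y_0\|\le t,\qquad y\perp x',\qquad y_0\perp x'.$$
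The vector $v=w-Y\omega$ is the projection of $w-x'-y$ onto $\mathbb R^p$. Hence $\|v\|\le\|w-x'-y\|$.

The first order condition in the direction $\omega-\omega_0$ reads
$$\langle w,w-x'-y_0\rangle+\mu\langle y,y-y_0\rangle=0.$$
With $z=w+\mu y$, it becomes
$$\|w\|^2+\mu\|y\|^2=\langle z,x'+y_0\rangle .$$
We also have the identity
$$\mu\|w-y\|^2=(1+\mu)\big(\|w\|^2+\mu\|y\|^2\big)-\|z\|^2.$$
Since $\langle w-y,x'\rangle=\langle z,x'\rangle$, these two equalities give
$$\kappa\|w\|^2+\mu\|w-x'-y\|^2+\kappa\mu\|y\|^2=\mu m^2+\big\langle z,(1+\kappa-\mu)x'+(1+\kappa+\mu)y_0\big\rangle-\|z\|^2 .$$
Maximizing the right side over $z$ completes the proof. ∎

**Lemma 2.** *Let $A,B>0$ with $A+B<\pi/2$, and put*
$$\mu=\frac{\sin2B}{\sin2A},\qquad\kappa=\frac{\sin(2A+2B)}{\sin2A},\qquad K=\mu+\tfrac14\big[(1+\kappa-\mu)^2+(1+\kappa+\mu)^2\tan^2A\big].$$
*Then*
$$\frac1K=\frac{\cos^2(A+B)}\kappa+\frac{\sin^2B}\mu.$$

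*Proof.* The addition formulas give
$$\frac{1+\kappa-\mu}2=\frac{\cos B\cos(A+B)}{\cos A},\qquad\frac{1+\kappa+\mu}2=\frac{\cos B\sin(A+B)}{\sin A}.$$
Hence
$$K=\mu+\frac{\cos^2B}{\cos^2A}=\frac{\cos B\sin(A+B)}{\sin A\cos^2A}.$$
The right side of the claimed identity equals $\sin A\cos A\,[\cot(A+B)+\tan B]$, which is the reciprocal of this expression. ∎

## Appendix D. Auxiliary results (Probability)

We use four standard facts. The first two follow from Gaussian comparison and concentration [6, 8]. In both, $G$ has i.i.d. standard normal entries.

- **(F1)** If $G$ is $p\times n$, then $\|\Sigma^{1/2}G\|_\infty\le\sqrt{\mathrm{Tr}(\Sigma)}+\|\Sigma\|_\infty^{1/2}(\sqrt n+t)$ with probability at least $1-e^{-t^2/2}$.
- **(F2)** If $G$ is $r\times k$ with $r\le k$, its $r$-th singular value is at least $\sqrt k-\sqrt r-t$ with probability at least $1-e^{-t^2/2}$.
- **(F3)** The laws $\mathcal N(0,I)$ and $\mathcal N(u,I)$ can be coupled to agree with probability at least $1-\|u\|/2$.
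- **(F4)** By Anderson's inequality, if $V\succeq V_0$, then $\|\mathcal N(u,V)\|$ is stochastically larger than $\|\mathcal N(0,V_0)\|$.

The next lemma is a version of Le Cam's two-point argument.

**Lemma 3.** *Let $(\theta,\tilde Y)$ and $(\theta',\tilde Y')$ be defined on one probability space. Suppose each pair consists of a center drawn from a prior and the corresponding sample after an attack. For every classifier, the mean of the two Bayes risks is at least*
$$\mathbf E\big[\mathbb 1\{\tilde Y=\tilde Y'\}\,\Phi^c(\|\theta+\theta'\|_\Sigma/2)\big].$$

*Proof.* When $\tilde Y=\tilde Y'$, the classifier applies the same rule $\psi:\mathbb R^p\to\{-1,1\}$ in both cases. With $P_u=\mathcal N(u,\Sigma)$, the two conditional risks sum to
$$\tfrac12\big[P_\theta(\psi=-1)+P_{-\theta'}(\psi=1)\big]+\tfrac12\big[P_{\theta'}(\psi=-1)+P_{-\theta}(\psi=1)\big].$$
By the Neyman–Pearson lemma, each bracket is at least $2\Phi^c(\|\theta+\theta'\|_\Sigma/2)$. ∎

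**Lemma 4.** *Let the law of $V\in\mathbb R^{p\times k}$ be invariant under left multiplication by orthogonal matrices. Let $Q(V)$ be an orthogonal matrix such that $Q(UV)=UQ(V)U^\top$ for all orthogonal $U$. Then $Q(V)V$ has the law of $V$.*

*Proof.* Let $U$ be Haar distributed and independent of $V$. Then $UQ(V)$ is also Haar distributed and independent of $V$. Hence
$$Q(V)V\overset d=Q(UV)UV=UQ(V)V\overset d=V.\qquad∎$$

**Lemma 5.** *Fix $\alpha,\delta\in(0,1)$. Let $u\sim\mathcal N(\theta,V)$, where $r(V)\to\infty$ and $0<\|\theta\|^2\le(1-\delta)\frac\alpha{1-\alpha}\mathrm{Tr}(V)$. Then $\langle\bar\theta,u\rangle^2\le\alpha\|u\|^2$ with probability tending to one.*

*Proof.* Put $T=\mathrm{Tr}(V)$. The variable $\langle\bar\theta,u-\theta\rangle$ has variance at most $T/r(V)$. The variable $\|u-\theta\|^2$ has mean $T$ and variance at most $2T^2/r(V)$. Thus $\langle\bar\theta,u\rangle^2=\|\theta\|^2+o_P(T)$, and the component $u_\perp$ of $u$ orthogonal to $\theta$ satisfies $\|u_\perp\|^2=T+o_P(T)$. It follows that $(1-\alpha)\langle\bar\theta,u\rangle^2\le\alpha\|u_\perp\|^2$ with probability tending to one, which is the claim. ∎
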